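\documentclass[a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{problem}[proposition]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}

\DeclareMathOperator{\gn}{gn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Guessing Games with Irrational Guessing Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymptotic guessing number $\gn(G)$ measures how well the vertices of a graph $G$ can guess their own values from those of their neighbours, using arbitrary strategies over large alphabets. The standard bounds on it, which come from fractional clique covers, ranks of matrices and information inequalities, are rational numbers. We show that $\gn(G)$ itself need not be rational. For every real algebraic number $\theta$ there is a finite simple undirected graph $G$ such that $\gn(G)-\theta$ is an integer. There is also such a graph for which $\gn(G)+\sum_{j\ge0}3^j10^{-3^j}$ is an integer, and its guessing number is transcendental. It follows that the broadcast rate of an index coding problem with undirected side information can be transcendental. The graphs we construct are large and contain triangles.
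\end{abstract}

\section{Introduction}

Guessing games were introduced by Riis \cite{Riis} as a way of studying multiple unicast network coding. The vertices of a graph receive random values, each vertex sees the values of its neighbours, and all must guess their own values correctly. The advantage that a good strategy gives over random guessing, in the limit of large alphabets, is the asymptotic guessing number $\gn(G)$. The same number is known as the entropy or the storage capacity of $G$, and $|V(G)|-\gn(G)$ is the broadcast rate of the index coding problem with side information graph $G$ (see \cite[Section 1]{MMV}).

Much of the work on undirected graphs has been a search for a formula. Christofides and Markstr\"om \cite{CM} conjectured that $\gn(G)=|V(G)|-\kappa_f(G)$, where $\kappa_f$ is the fractional clique cover number. Baber, Christofides, Dang, Riis and Vaughan \cite{Baber} disproved this, and showed that the upper bound given by Shannon's inequalities is not always sharp either. Cameron, Dang and Riis \cite{CDR} then used matrices of small rank to beat the fractional clique cover on triangle-free graphs. These results leave open the possibility that a better linear programme computes $\gn(G)$, in which case $\gn(G)$ would be rational. Gadouleau \cite{Gad} proved that undirected graphs have only finitely many guessing numbers in any bounded interval, and found all those up to $4$; they are rational. For networks, the routing capacity is always rational, and the corresponding question for the coding capacity was left open in \cite{CDFZ}.

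In this paper we show that every real algebraic number is, up to an integer, the guessing number of an undirected graph, and that guessing numbers can be transcendental. We know of no earlier example of an irrational guessing number, for either directed or undirected graphs. The closest earlier results are that the closure of the set of entropy vectors is not polyhedral \cite{Matus}, that network capacity regions need not be polyhedral \cite{CG}, and that several decision problems about network codes and entropies are undecidable \cite{Li,KY}. These do not by themselves supply an irrational guessing number. For that we need an upper bound, valid for all strategies, which is met exactly at an irrational value.

The idea is easy to describe. Let $r_k$ be the rank of the $k$th power of a linear map, divided by the dimension. If $r_k=r_{k+1}+r_{k+2}$ for all $k$, then boundedness forces $r_1=(\sqrt5-1)/2$. Errors of size $(k+1)\eps$ in the $k$th equation move $r_1$ by only $O(\eps)$. We show that finitely many conditions on the entropies of arbitrary random variables can impose such a recurrence for all $k$ at once. We then express the conditions by an undirected graph, in which the players lose at least as much by violating them as they can gain.

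The paper is organised as follows. Section~\ref{Sec:Def} contains the definitions, and Section~\ref{Sec:Bounds} puts two standard bounds into the form we need. In Section~\ref{Sec:Systems} we pass from conditions on entropies to graphs, and in Section~\ref{Sec:Rec} from recurrences to conditions on entropies. The main results, Theorems~\ref{Thm:Alg} and~\ref{Thm:Trans}, are in Section~\ref{Sec:Main}.

\section{Definitions}\label{Sec:Def}

All graphs are finite, simple and undirected. We write $\Gamma(v)$ for the neighbourhood of a vertex $v$. Two distinct vertices are \emph{in conflict} if they are not adjacent.

Let $s\ge2$ and $A_s=\{0,\dots,s-1\}$. A \emph{strategy} for the game $(G,s)$ consists of a function $f_v:A_s^{\Gamma(v)}\to A_s$ for each vertex $v$. A configuration $x\in A_s^{V(G)}$ is \emph{winning} if $x_v=f_v(x_{\Gamma(v)})$ for all $v$. The \emph{guessing number} $\gn(G,s)$ is the logarithm to base $s$ of the largest number of winning configurations of any strategy. The \emph{asymptotic guessing number} is
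\[
\gn(G)=\lim_{s\to\infty}\gn(G,s)=\sup_{s\ge2}\gn(G,s).
\]
The existence of the limit is due to \cite{CM,GR}; both equalities are proved in \cite[Section 3]{CDR}.

A \emph{weighted graph} $(G,w)$ has a positive integer weight $w(v)$ at each vertex, and we put $w(S)=\sum_{v\in S}w(v)$. Its \emph{blowup} $G_w$ is the ordinary graph in which $v$ is replaced by an independent set of $w(v)$ vertices and each edge by a complete bipartite graph. By \cite[Lemma 3.1]{CDR}, for every positive integer $t$,
\begin{equation}\label{Eq:Blowup}
\gn(G_{tw},s)=t\gn(G_w,s^t).
\end{equation}

Random variables take finitely many values. Entropy $H$ and mutual information $I$ are taken to a common base greater than $1$, and $X_S$ stands for $(X_v)_{v\in S}$. For any set function $g$ we write $g(R\mid S)=g(R\cup S)-g(S)$, and we omit the braces around single elements. The failure of $X_1,\dots,X_p$ to be independent is measured by
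\[
D(X_1,\dots,X_p)=\sum_iH(X_i)-H(X_1,\dots,X_p)\ge0.
\]
The conditional version $D(X_1,\dots,X_p\mid K)$ is defined using conditional entropies.

\begin{lemma}\label{Lem:D}
Let $X=(X_1,\dots,X_p)$ and $Y=(Y_1,\dots,Y_p)$. For any random variable $K$, possibly constant,
\[
D(Y\mid K)\le D(X)+I(X;K)+\sum_iH(Y_i\mid X_i,K).
\]
\end{lemma}

\begin{proof}
We have $H(X\mid K)\le H(Y\mid K)+\sum_iH(X_i\mid Y_i,K)$, and
\[
H(X_i\mid Y_i,K)=H(X_i\mid K)+H(Y_i\mid X_i,K)-H(Y_i\mid K).
\]
Hence $D(Y\mid K)\le D(X\mid K)+\sum_iH(Y_i\mid X_i,K)$. Finally $D(X\mid K)\le D(X)+I(X;K)$, because $H(X_i\mid K)\le H(X_i)$.
\end{proof}

Constants implied by $O(\cdot)$ depend only on the finite system under discussion. They never depend on the random variables, on the error $\eps$, or on a time index.

\section{Bounds on the asymptotic guessing number}\label{Sec:Bounds}

Our lower bound is the linear strategy of \cite[Section 5]{CDR}, applied to a Gram matrix.

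\begin{lemma}\label{Lem:Lower}
Let $(G,w)$ be a weighted graph with vertex set $U$, let $t$ be a positive integer, and let $E$ be a finite-dimensional complex vector space with a symmetric bilinear form. Suppose that each $u\in U$ has a non-degenerate subspace $E_u$ of dimension at least $tw(u)$, and that vertices in conflict have orthogonal subspaces. Then
\[
\gn(G_w)\ge w(U)-\frac{\dim E}{t}.
\]
\end{lemma}

\begin{proof}
Choose $tw(u)$ orthonormal vectors in each $E_u$. Their Gram matrix $M$ is indexed by the vertices of $G_{tw}$. It has ones on the diagonal and zeros at all pairs in conflict, and it factorises as $M=M_1M_2$ where $M_1$ has $\dim E$ columns. The entries of $M_1$ and $M_2$, together with $1$, generate a finitely generated ring, and its quotient by a maximal ideal is a finite field $\mathbb{F}_q$. Reduce $M$ to this field, and let each player guess that its own row of $Mx=0$ holds. The winning configurations form the kernel of $M$, so $\gn(G_{tw},q)\ge tw(U)-\dim E$. Now apply \eqref{Eq:Blowup}.
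\end{proof}

For upper bounds, take an optimal strategy for $(G_w,s)$ and choose a winning configuration uniformly at random. Let $X_u$ be the tuple of values at the copies of $u$. With entropies to base $s$,
\begin{equation}\label{Eq:Game}
H(X_u)\le w(u),\qquad H(X_u\mid X_{\Gamma(u)})=0,\qquad H(X_U)=\gn(G_w,s).
\end{equation}
It will be convenient to work with the dual of the entropy function.

\begin{lemma}\label{Lem:Dual}
Let $(G,w)$ have vertex set $U$, and let $X_u$ $(u\in U)$ be random variables with $H(X_u)\le w(u)$. Then
\[
g(S)=w(S)-H(X_U)+H(X_{U\setminus S})
\]
is non-decreasing and submodular, and $g(\emptyset)=0$. If $H(X_u\mid X_{\Gamma(u)})=0$ and $u$ is in conflict with every vertex of $S$, then $g(u\mid S)=w(u)$.
\end{lemma}

\begin{proof}
For $u\notin S$ we have $g(u\mid S)=w(u)-H(X_u\mid X_{U\setminus(S\cup u)})$. This is non-negative and does not increase as $S$ grows. Under the last hypothesis $U\setminus(S\cup u)$ contains $\Gamma(u)$, so the conditional entropy vanishes.
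\end{proof}

\section{Graphs from entropy systems}\label{Sec:Systems}

An \emph{entropy system} consists of a finite set $V$ of variables with positive integer weights $w(v)$, an \emph{output} $a\in V$, and a finite list of conditions. An \emph{assignment} is a family of random variables $X_v$ with $H(X_v)\le w(v)$. There are three kinds of condition, and each has a non-negative \emph{violation}:
\begin{itemize}
\item a \emph{dependency} $S\to v$, where $v\notin S$, with violation $H(X_v\mid X_S)$;
\item \emph{independence} of distinct variables $v_1,\dots,v_p$, with violation $D(X_{v_1},\dots,X_{v_p})$;
\item \emph{fullness} of a variable $v$, with violation $w(v)-H(X_v)$.
\end{itemize}
The \emph{defect} of an assignment is the sum of the violations.

A \emph{linear assignment at scale $t$} is a family of subspaces $L_v$ of a real vector space with $\dim L_v\le tw(v)$. Its violations and defect are defined by using $t^{-1}\dim\sum_{v\in S}L_v$ in place of $H(X_S)$.

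\begin{definition}
An entropy system has \emph{value} $\theta$ if the following hold.
\begin{itemize}
\item[\rm(V1)] There is a constant $C$ such that every assignment, of defect $\eps$ say, has $H(X_a)\ge\theta-C\eps$.
\item[\rm(V2)] There are linear assignments at scales $t=1,2,\dots$ whose defects tend to $0$ and which have $\dim L_a\le(\theta+o(1))t$.
\end{itemize}
\end{definition}

The inequality in (V1) is linear in the entropies. By averaging, it therefore remains true when all entropies are conditioned on a further random variable.

We first remove the independence conditions by padding, as is usual in reductions to network coding (compare \cite{CG,Li}). Call a system \emph{reduced} if it has a variable $v_0$, the \emph{root}, with three properties: the only condition which is not a dependency is the fullness of $v_0$; the list contains $v_0\to v$ for every $v\ne v_0$; and it contains some dependency $S\to v_0$.

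\begin{lemma}\label{Lem:Reduced}
If some entropy system has value $\theta$, then so does a reduced one. Its linear assignments in {\rm(V2)} can be chosen to satisfy every dependency exactly.
\end{lemma}

\begin{proof}
Add a root $v_0$ of weight $n=w(V)+1$. Replace each independence condition on $v_1,\dots,v_p$ by new variables $u_1,\dots,u_p,f$, with $w(u_i)=w(v_i)$ and $w(f)=n-\sum_iw(v_i)$, and by the dependencies
\[
u_i\to v_i\quad(1\le i\le p),\qquad \{u_1,\dots,u_p,f\}\to v_0.
\]
Do this also once with $p=0$. Replace each condition that $v$ is full by a new variable $f$ of weight $n-w(v)$ and the dependency $\{v,f\}\to v_0$. Finally require that $v_0$ is full and that $v_0\to v$ for all other variables $v$.

Take an assignment of the new system with defect $\eps$. Then $H(X_{u_1},\dots,X_{u_p})\ge n-\eps-w(f)=\sum_iw(u_i)-\eps$, so $D(X_{u_1},\dots,X_{u_p})\le\eps$. Lemma~\ref{Lem:D} gives $D(X_{v_1},\dots,X_{v_p})=O(\eps)$. In the same way $H(X_v)\ge w(v)-\eps$ if $v$ was required to be full. Thus the old defect is $O(\eps)$, and (V1) holds.

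For (V2), place the old subspaces inside $L_{v_0}=\R^{tn}$. For an independence condition, enlarge $L_{v_1},\dots,L_{v_p},0$ to subspaces $L_{u_1},\dots,L_{u_p},L_f$ of the largest permitted dimensions, adding one vector at a time from outside the current sum. The codimension of the final sum is $t$ times the old violation, which is $o(t)$. For a fullness condition, choose $L_f$ of dimension $tw(f)$ with $L_f\cap L_v=0$. Now for every dependency $S\to v$ there are $o(t)$ vectors which, together with $\sum_{u\in S}L_u$, span a space containing $L_v$. Passing to the quotient by all these vectors makes every dependency exact, and changes all dimensions by $o(t)$.
\end{proof}

Fix a reduced system with value $\theta$ as in the lemma, and put
\[
n=w(v_0),\qquad b=1+2\max_{v\in V}w(v),\qquad N=w(V)-n+b.
\]
We define a weighted graph $G_0$ by listing its vertices and its conflicts. All pairs not listed are adjacent.
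\begin{itemize}
\item Each $v\in V$ is a vertex, with weight $w(v)$.
\item There is a vertex $\ast$ of weight $b$, in conflict with every $v\in V$.
\item There is a vertex $z$ of weight $w(a)$, in conflict with every vertex of $Q=(V\setminus a)\cup\{\ast\}$.
\item For each dependency $S\to v$ there are eight new vertices $\ell,y,m^+,m^-,e^+,e^-,x^+,x^-$ of weight $w(v)$. The vertex $\ell$ is in conflict with $y,e^+,e^-$ and with every vertex of $T=V\setminus(S\cup v)$. Moreover, for each of the four triples $(p,q;R)$ in the list
\begin{equation}\label{Eq:Triples}
(v,y;\{m^+,m^-\}),\quad(m^+,e^+;\{x^+\}),\quad(m^-,e^-;\{x^-\}),\quad(x^+,x^-;\{\ell\}),
\end{equation}
the vertices $p$ and $q$ are in conflict, and there is a new vertex $r$ of weight $N-2w(v)$ in conflict with every vertex of $\{p,q\}\cup R$.
\end{itemize}
Let $U$ be the vertex set of $G_0$. The last item expresses a one-way dependency by symmetric conflicts. It is adapted from the configuration of vectors in Bell's argument against non-contextual hidden variables \cite{Bell}.

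\begin{lemma}\label{Lem:OneCopy}
There is a constant $C_0$ with the following property. Let $X_u$ $(u\in U)$ satisfy $H(X_u)\le w(u)$ for all $u$, and $H(X_u\mid X_{\Gamma(u)})=0$ for all $u\ne z$. With $g$ as in Lemma~\ref{Lem:Dual}, put
\[
\eps=g(U\setminus z)-N,\qquad\gamma=w(z)-H(X_z),\qquad\delta=H(X_z\mid X_{\Gamma(z)}).
\]
Then $\eps\ge0$, $w(U)-H(X_U)=N+\eps+\gamma$, and $\theta\le\gamma+\delta+C_0\eps$.
\end{lemma}

\begin{proof}
The equality holds because $g(U)=w(U)-H(X_U)$ and $g(z\mid U\setminus z)=\gamma$.

Consider a dependency $S\to v$ and one of its triples $(p,q;R)$. Lemma~\ref{Lem:Dual} gives $g(\{p,q\})=2w(v)$ and
\[
g(\{p,q\}\cup R)+N-2w(v)=g(\{p,q,r\}\cup R)\le N+\eps.
\]
Hence $0\le g(R\mid\{p,q\})\le\eps$. Put $T'=T\cup\{y,e^+,e^-\}$. Starting from $T'\cup v$, add the four sets $R$ in the order of \eqref{Eq:Triples}. At each step $p$ and $q$ are already present, so by submodularity $g$ grows by at most $\eps$. Therefore
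\[
g(T'\cup v)+4\eps\ge g(T'\cup\ell)=g(T')+w(v),
\]
and so $g(v\mid T)\ge g(v\mid T')\ge w(v)-4\eps$.

For $A\subseteq V$ put $h(A)=H(X_A\mid X_{U\setminus V})$, so that $g(A)=w(A)-h(V)+h(V\setminus A)$. We have just shown that every dependency satisfies
\[
h(v\mid S)=w(v)-g(v\mid T)\le4\eps.
\]
Also $g(V)+b=g(V\cup\{\ast\})\le N+\eps$, which says that $h(V)\ge n-\eps$. The dependencies $v_0\to v$ give $h(V)-O(\eps)\le h(v_0)\le n$. Thus $h(V)=n+O(\eps)$, and $h$ has defect $O(\eps)$. The conditional form of (V1) gives $h(a)\ge\theta-O(\eps)$, whence
\[
g(Q)=b+w(V)-w(a)-h(V)+h(a)\ge N-w(a)+\theta-O(\eps).
\]
Finally $g(z\mid Q)=w(a)-\delta$, since $\Gamma(z)=U\setminus(Q\cup z)$. It follows that
\[
N+\eps+\gamma=g(U)\ge g(Q\cup z)\ge N+\theta-\delta-O(\eps).\qedhere
\]
\end{proof}

\begin{lemma}\label{Lem:Rep}
Take the linear assignment at scale $t$ from Lemma~\ref{Lem:Reduced}. There is a complex space of dimension $(N+o(1))t$, with a symmetric bilinear form and non-degenerate subspaces $E_u$ $(u\in U)$, such that vertices in conflict have orthogonal subspaces, $\dim E_u\ge tw(u)$ for $u\ne z$, and $\dim E_z=tw(z)-\dim L_a$.
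\end{lemma}

\begin{proof}
Regard $L_{v_0}$, which contains every $L_v$, as the space of linear forms on a real space $\Omega$. Then $(n-o(1))t\le\dim\Omega\le nt$. For each $v\in V$ choose $tw(v)$ forms spanning $L_v$. Together they embed $\Omega$ in $\bigoplus_{v\in V}\R^{tw(v)}$. Let $E$ be the quotient of this direct sum by $\Omega$, and let $E_v$ be the image of the summand indexed by $v$.

If $S\to v$ is a dependency, then an element of $\Omega$ which vanishes on $S$ also vanishes at $v$. So no non-zero vector of $\R^{tw(v)}$ has its image in $F=\sum_{u\in T}E_u$. Hence $E_v\cap F=0$ and $\dim E_v=tw(v)$. The second statement holds for all $v\in V$, since every variable is on the right of some dependency.

Give $E$ a positive definite inner product, and form the orthogonal sum $E\oplus E_\ast$ with $E_\ast=\R^{tb}$. Its dimension is $(N+o(1))t$, and is at least $Nt$. Let $E_z$ be the orthogonal complement in $E$ of $\sum_{v\in V\setminus a}E_v$. The quotient of $E$ by this sum is the cokernel of $\Omega\to\R^{tw(a)}$, so $E_z$ has the stated dimension. We complexify all these spaces, extending the form bilinearly.

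It remains to treat the vertices belonging to a dependency $S\to v$. Let $E_\ell$ be the orthogonal projection of $E_v$ onto $F^\perp$. Since $E_v\cap F=0$, it has dimension $tw(v)$, and $E_v$ is the graph of a real linear map $E_\ell\to F$. By the singular value decomposition, $E_\ell$ has a real orthonormal basis $(\ell_i)$ whose images $f_i\in F$ are pairwise orthogonal. Thus the vectors $v_i=\ell_i+f_i$ form a basis of $E_v$. Choose orthonormal vectors $y_i\in E_\ast$, and complex numbers $c_i\ne1$ with $c_i(1-c_i)=\langle f_i,f_i\rangle$. As the right side is non-negative, $c_i\ne-1$. Put
\[
m_i^\pm=v_i\pm c_iy_i,\qquad x_i^\pm=\ell_i\pm y_i,\qquad e_i^\pm=x_i^\pm-m_i^\pm=-f_i\pm(1-c_i)y_i.
\]
Give each of $y,m^\pm,e^\pm,x^\pm$ the span of the corresponding vectors. Vectors with different indices $i$ are orthogonal, and
\[
\langle m_i^\pm,m_i^\pm\rangle=1+c_i,\qquad\langle e_i^\pm,e_i^\pm\rangle=1-c_i,\qquad\langle x_i^\pm,x_i^\pm\rangle=2.
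\]
So these subspaces are non-degenerate of dimension $tw(v)$. The vector $\ell_i$ is orthogonal to $F$, $y_i$ and $e_i^\pm$, and
\[
\langle v_i,y_i\rangle=\langle m_i^+,e_i^+\rangle=\langle m_i^-,e_i^-\rangle=\langle x_i^+,x_i^-\rangle=0.
\]
For each triple $(p,q;R)$, the subspaces of the vertices in $R$ lie in $E_p\oplus E_q$. We may therefore take $E_r=(E_p\oplus E_q)^\perp$, which is non-degenerate of dimension at least $t(N-2w(v))$.
\end{proof}

In one copy of $G_0$, the players might gain $C_0\eps$ at $z$ by giving up $\eps$ elsewhere. We prevent this by making them pay in many copies at once.

\begin{theorem}\label{Thm:Graph}
If some entropy system has value $\theta$, then there is a graph whose asymptotic guessing number is an integer minus $\theta$.
\end{theorem}

\begin{proof}
Choose a positive integer $d\ge C_0$. Let $(G,w)$ consist of $d$ disjoint copies of $G_0$, with vertex sets $U_1,\dots,U_d$, together with all edges between the copies $z_1,\dots,z_d$ of $z$. We show that
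\begin{equation}\label{Eq:Value}
\gn(G_w)=d\,w(U)-dN-\theta.
\end{equation}

For the lower bound, take the orthogonal sum of $d$ copies of the space in Lemma~\ref{Lem:Rep} and one further non-degenerate space of dimension $\dim L_a$. Add this last space to the subspace of every $z_i$. This is allowed because the $z_i$ are pairwise adjacent, and it brings their dimensions up to $tw(z)$. The total dimension is at most $(dN+\theta+o(1))t$. Apply Lemma~\ref{Lem:Lower} and let $t\to\infty$.

For the upper bound, take random variables as in \eqref{Eq:Game}, and let $Y_i=X_{U_1\cup\dots\cup U_{i-1}}$. Apply Lemma~\ref{Lem:OneCopy} to the $i$th copy, conditionally on each value of $Y_i$, and average. Writing $B_i=\Gamma(z_i)\cap U_i$, we obtain numbers $\eps_i\ge0$ and
\[
\gamma_i=w(z)-H(X_{z_i}\mid Y_i)\ge0,\qquad\delta_i=H(X_{z_i}\mid X_{B_i},Y_i),
\]
such that $H(X_{U_i}\mid Y_i)=w(U)-N-\eps_i-\gamma_i$ and $\theta\le\gamma_i+\delta_i+C_0\eps_i$.

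Let $P_i=(X_{z_j})_{j>i}$. Since $X_{z_i}$ is determined by $X_{B_i}$, $Y_i$ and $P_i$,
\[
\delta_i=I(X_{z_i};P_i\mid X_{B_i},Y_i)\le H(P_i)-H(P_i\mid Y_{i+1})\le\sum_{j>i}\bigl(w(z)-H(X_{z_j}\mid Y_j)\bigr)=\sum_{j>i}\gamma_j.
\]
Choosing $i$ with $\eps_i$ least, we find that $\theta\le\sum_j\gamma_j+d\eps_i\le\sum_j(\gamma_j+\eps_j)$. Therefore, for every $s$,
\[
\gn(G_w,s)=\sum_jH(X_{U_j}\mid Y_j)\le d\,w(U)-dN-\theta.\qedhere
\]
\end{proof}

\section{Entropy systems from recurrences}\label{Sec:Rec}

A \emph{recurrent programme} has finitely many unknown real sequences $u^j=(u^j_k)_{k\ge0}$, of which $u^1$ is the \emph{output}. It has finitely many conditions of the form
\[
\sum_{j,l}a_{jl}\,u^j_{k+l}\ge0\qquad\text{for all }k\ge0,
\]
where the sum is finite, $l\ge0$, and the $a_{jl}$ are rational. It may also prescribe rational initial values $u^j_0$ for some indices $j\ne1$. An equation counts as two inequalities.

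\begin{definition}
A recurrent programme has \emph{stable value} $\theta$ if the following hold.
\begin{itemize}
\item[\rm(S1)] There is a constant $C$ such that, for every $\eps\ge0$, any bounded sequences which miss the initial values by at most $\eps$, and violate each condition at time $k$ by at most $(k+1)\eps$, have $u^1_0\ge\theta-C\eps$.
\item[\rm(S2)] There is an exact solution with $u^1_0=\theta$ in which every sequence is $O(\nu^k)$, for some $0<\nu<1$.
\end{itemize}
\end{definition}

We shall realise sequences as ranks of powers of nilpotent maps. Such a sequence is \emph{convex}, that is, $r_k-2r_{k+1}+r_{k+2}\ge0$ for all $k$. The next lemma shows that convexity is the only inequality we need. For an index set $J$, let $J'=\{j':j\in J\}$ be a disjoint copy, and let $r^{j'}_k$ stand for $r^j_{k+1}$.

\begin{lemma}\label{Lem:Normal}
Suppose that a recurrent programme has stable value $\theta$. Then there are an integer $m$, finite sets $J_0\subseteq J$ with $1\in J$, positive integers $n_j$ $(j\in J_0)$, and finitely many equations
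\begin{equation}\label{Eq:Normal}
\sum_{\alpha\in A}r^\alpha_k=\sum_{\alpha\in B}r^\alpha_k\quad(k\ge0),\qquad A,B\subseteq J\cup J',
\end{equation}
in none of which an index $j$ occurs twice, primed or not, with the following properties.
\begin{itemize}
\item[\rm(a)] If bounded sequences $r^j$ $(j\in J)$ satisfy $r^j_0=2n_j$ $(j\in J_0)$ to within $\eps$, and satisfy the equations and the convexity inequalities at time $k$ to within $(k+1)\eps$, then $r^1_0\ge\theta+m-O(\eps)$.
\item[\rm(b)] The equations have an exact solution in non-negative convex sequences tending to $0$, with $r^j_0=2n_j$ for $j\in J_0$ and $r^1_0=\theta+m$.
\end{itemize}
\end{lemma}

\begin{proof}
We change the programme in three steps, carrying along the solution in (S2). We may take $\nu$ to be rational.

First, for each condition, with left side $s_k$ say, introduce a sequence $p$ and replace the condition by the equation $s_k=p_k-2p_{k+1}+p_{k+2}$. In the solution take $p_k=\sum_{i\ge k}(i-k+1)s_i$, which is non-negative and convex and tends to $0$.

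Second, introduce a sequence $e$ with $e_0=2$ and $e_{k+1}=\nu e_k$, and substitute $u^j=r^j-c_je$ for each original unknown. The second differences of $e$ are $2(1-\nu)^2\nu^k$. So $r^j$ is positive and convex in the solution once the rational number $c_j$ is large enough. Choose $c_1$ to be an integer and put $m=2c_1$. When $u^j_0$ is prescribed, choose $c_j$ so that $u^j_0+2c_j$ is an even integer.

Third, clear denominators, move negative terms to the other side, and write each multiple of a term as a repeated sum. Replace each occurrence of a sequence by a new sequence, linked to the old one by a chain of equations of the forms $r^i_k=r^j_k$ and $r^i_k=r^j_{k+1}$. The equations now have the form \eqref{Eq:Normal}. Shifts of convex sequences are convex, so (b) holds.

Given sequences as in (a), undo these substitutions. Each step multiplies the errors by at most a constant, and the approximate convexity of $p$ gives $s_k\ge-O((k+1)\eps)$. Thus (a) follows from (S1).
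\end{proof}

To obtain infinitely many inequalities from one finite assignment, we shall join conditionally independent copies of it into a Markov chain. Such copies were introduced by Zhang and Yeung \cite{ZY} to prove information inequalities, and were iterated by Mat\'u\v{s} \cite{Matus}. Irrational dimensions arising from blocks of unbounded size also occur in the work of Austin \cite{Austin} and Grabowski \cite{Grab} on group rings.

\begin{theorem}\label{Thm:System}
If a recurrent programme has stable value $\theta$, then some entropy system has value $\theta+m$ for an integer $m$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{Lem:Normal}. Let $\mathcal R$ contain the two ordered pairs $(A,B)$ and $(B,A)$ for each equation \eqref{Eq:Normal}, and put $\Lambda=J\cup J'\cup\mathcal R$. The system has an output $a$ and, for each $\sigma\in\Z/2\Z$, variables $Z_\sigma$, $K_\sigma$ and $X^\alpha_\sigma$ $(\alpha\in\Lambda)$. We use the same symbols for the random variables assigned to the latter. For both values of $\sigma$, the conditions are as follows.
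\begin{itemize}
\item[(C1)] $K_\sigma$ and $Z_\sigma$ are independent, and $Z_\sigma\to X^\alpha_\sigma$ for $\alpha\in\Lambda$.
\item[(C2)] $\{X^\alpha_\sigma,K_\sigma\}\to X^\alpha_{\sigma+1}$ for $\alpha\in\Lambda$.
\item[(C3)] $\{X^{j'}_\sigma,K_\sigma\}\to X^j_{\sigma+1}$ and $\{X^j_{\sigma+1},K_\sigma\}\to X^{j'}_\sigma$ for $j\in J$.
\item[(C4)] For $\rho=(A,B)\in\mathcal R$, the variables $X^\alpha_\sigma$ with $\alpha\in A\cup\{\rho\}$ are independent, and $\{X^\beta_\sigma:\beta\in B\cup\{\rho\}\}\to X^\alpha_\sigma$ for each $\alpha\in A$.
\item[(C5)] For $j\in J_0$, the variable $X^j_\sigma$ has weight $n_j$ and is full.
\item[(C6)] $X^1_0$ and $X^1_1$ are independent, and $a\to X^1_\sigma$.
\end{itemize}
Every other weight is a fixed integer larger than $\sum_{j\in J}r^j_0$, evaluated at the solution in Lemma~\ref{Lem:Normal}(b).

\medskip
\emph{Proof of {\rm(V1)}.} Take an assignment with defect $\eps$, and let $\mathbf Z_\sigma$ be the tuple consisting of $Z_\sigma$ and all the $X^\alpha_\sigma$. We build a process
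\[
\mathbf Z(0),\ K(0),\ \mathbf Z(1),\ K(1),\ \mathbf Z(2),\ \dots
\]
Let $\mathbf Z(0)$ have the distribution of $\mathbf Z_0$. Given everything up to $\mathbf Z(k)$, draw $(K(k),\mathbf Z(k+1))$ from the conditional distribution of $(K_\sigma,\mathbf Z_{\sigma+1})$ given $\mathbf Z_\sigma=\mathbf Z(k)$, where $\sigma$ is the parity of $k$. By induction, $(\mathbf Z(k),K(k),\mathbf Z(k+1))$ is distributed as $(\mathbf Z_\sigma,K_\sigma,\mathbf Z_{\sigma+1})$. In particular, the distribution of the process is unchanged by a shift of two time steps. By the Markov property and (C1),
\begin{equation}\label{Eq:Fresh}
I\bigl(K(k);\mathbf Z(0),K(0),\dots,K(k-1),\mathbf Z(k)\bigr)=I(K_\sigma;\mathbf Z_\sigma)\le\eps.
\end{equation}

Write $X^\alpha(k)$ for the components of $\mathbf Z(k)$. For $i\le k$, write $K[i,k)=(K(i),\dots,K(k-1))$ and
\[
h_{i,k}(\alpha)=H\bigl(X^\alpha(k)\mid K[i,k)\bigr).
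\]
We claim that the bounded sequences
\[
r^j_k=h_{0,k}(j)+h_{1,k+1}(j)\qquad(j\in J)
\]
satisfy the hypotheses of Lemma~\ref{Lem:Normal}(a), with $O(\eps)$ in place of $\eps$. The initial values are given by (C5).

We next check the equations. Let $\rho=(A,B)\in\mathcal R$. By \eqref{Eq:Fresh} and (C2),
\[
I\bigl(\mathbf Z(i);K[i,k)\bigr)\le(k-i)\eps,\qquad H\bigl(X^\alpha(k)\mid X^\alpha(i),K[i,k)\bigr)\le(k-i)\eps.
\]
So Lemma~\ref{Lem:D} carries the independence in (C4) from time $i$ to time $k$, conditionally on $K[i,k)$. Combining this with the dependencies in (C4) at time $k$, we get
\begin{align*}
h_{i,k}(\rho)+\sum_{\alpha\in A}h_{i,k}(\alpha)
&\le H\bigl((X^\alpha(k))_{\alpha\in A\cup\{\rho\}}\mid K[i,k)\bigr)+O((k-i+1)\eps)\\
&\le h_{i,k}(\rho)+\sum_{\alpha\in B}h_{i,k}(\alpha)+O((k-i+1)\eps).
\end{align*}
The pair $(B,A)$ gives the opposite inequality between the two sums. Furthermore, \eqref{Eq:Fresh} and (C3) give
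\[
h_{i,k}(j')=H\bigl(X^{j'}(k)\mid K[i,k+1)\bigr)+O(\eps)=h_{i,k+1}(j)+O(\eps).
\]
Using these facts for the time intervals $[0,k]$ and $[1,k+1]$ and adding, we see that \eqref{Eq:Normal} holds to within $O((k+1)\eps)$.

Convexity is an entropy form of the Frobenius rank inequality. Fix $j$, and put
\[
d_{i,k}=H\bigl(X^j(k)\mid X^j(k+1),K[i,k+1)\bigr).
\]
Expand $H(X^j(k),X^j(k+1)\mid K[i,k+1))$ by the chain rule in both orders. By \eqref{Eq:Fresh} and (C2), this gives $h_{i,k}(j)-h_{i,k+1}(j)=d_{i,k}+O(\eps)$. Hence
\[
r^j_k-2r^j_{k+1}+r^j_{k+2}=(d_{0,k}-d_{1,k+2})+(d_{1,k+1}-d_{0,k+1})+O(\eps).
\]
Now $d_{0,k}=d_{2,k+2}$ by shift invariance, and $d_{i,k}$ is non-decreasing in $i$, since increasing $i$ removes conditioning. So both brackets are non-negative, and the claim is proved.

By (C6) and Lemma~\ref{Lem:Normal}(a), the entropy of the output is at least
\[
H(X^1_0)+H(X^1_1)-\eps=r^1_0-\eps\ge\theta+m-O(\eps).
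\]

\medskip
\emph{Proof of {\rm(V2)}.} Now let $r^j$ be the exact solution in Lemma~\ref{Lem:Normal}(b). For $\alpha\in J\cup J'$ and $k\ge1$ put
\[
\mu^\alpha_k=\tfrac12(r^\alpha_{k-1}-2r^\alpha_k+r^\alpha_{k+1})\ge0.
\]
Since $r^\alpha$ is convex and tends to $0$, summing twice gives $\sum_kk\mu^\alpha_k=r^\alpha_0/2$. For $j\in J$, let $M_j$ be a real vector space with a nilpotent map $T$ having $\lfloor t\mu^j_k\rfloor$ Jordan blocks of size $k$, for each $k\ge1$. Then $\dim M_j\le tr^j_0/2$, and by dominated convergence $\dim M_j=tr^j_0/2-o(t)$. The space $M_{j'}=TM_j$ has $\lfloor t\mu^{j'}_k\rfloor$ blocks of size $k$.

For $\rho=(A,B)$, put $M_A=\bigoplus_{\alpha\in A}M_\alpha$, and define $M_B$ likewise. Taking second differences in \eqref{Eq:Normal} shows that $\sum_{\alpha\in A}\mu^\alpha_k$ and $\sum_{\alpha\in B}\mu^\alpha_k$ have a common value $\mu_k$. Match as many blocks of $M_B$ as possible with blocks of $M_A$ of the same size. The unmatched blocks have total dimension at most
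\[
\sum_kk\min(|A|+|B|,\,t\mu_k)=o(t),
\]
again by dominated convergence. Sending the unmatched blocks of $M_B$ to zero, we obtain a linear map $\phi_\rho:M_B\to M_A$ which commutes with $T$ and whose image has codimension $o(t)$.

Let $M=\bigoplus_{j\in J}M_j$. We define linear maps of $(x_0,x_1)\in M\oplus M$ by
\begin{gather*}
Z_\sigma=x_\sigma,\qquad K_\sigma=x_{\sigma+1}-Tx_\sigma,\qquad X^j_\sigma=x^j_\sigma,\qquad X^{j'}_\sigma=Tx^j_\sigma,\\
X^\rho_\sigma=(X^\alpha_\sigma)_{\alpha\in A}+\phi_\rho\bigl((X^\beta_\sigma)_{\beta\in B}\bigr),
\end{gather*}
where $x^j_\sigma$ is the component of $x_\sigma$ in $M_j$. The output is the map $(x^1_0,x^1_1)$. To each variable assign the space of linear forms which factor through its map. These spaces respect the weights.

Conditions (C1), (C3) and (C6) hold exactly. So does (C2): we have $X^\alpha_\sigma=\pi_\alpha x_\sigma$ for a map $\pi_\alpha$ commuting with $T$, and hence $X^\alpha_{\sigma+1}=TX^\alpha_\sigma+\pi_\alpha K_\sigma$. The dependencies in (C4) are also exact. The variables indexed by $A\cup B$ involve different summands of $M$, so the violation of the independence in (C4) is $t^{-1}$ times the codimension of the image of $\phi_\rho$. This tends to $0$, as do the violations of (C5). Finally the output has rank $2\dim M_1\le(\theta+m)t$.
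\end{proof}

\section{Graphs with irrational guessing number}\label{Sec:Main}

We can now answer the question of whether guessing numbers are always rational. Theorems~\ref{Thm:Graph} and~\ref{Thm:System} together give the following.

\begin{corollary}\label{Cor:Transfer}
If a recurrent programme has stable value $\theta$, then there is an undirected graph $G$ such that $\gn(G)+\theta$ is an integer.
\end{corollary}

It remains to find programmes with interesting stable values.

\begin{theorem}\label{Thm:Alg}
For every real algebraic number $\theta$ there is an undirected graph $G$ such that $\gn(G)-\theta$ is an integer.
\end{theorem}

\begin{proof}
Every real number field is generated by a Pisot number, that is, a real algebraic integer greater than $1$ whose other conjugates have modulus less than $1$ \cite[Chapter I]{Salem}. Let $\lambda$ be the reciprocal of such a generator of $\Q(\theta)$, and let $P$ be its minimal polynomial, of degree $n$. Then $0<\lambda<1$, and the other roots $\lambda_2,\dots,\lambda_n$ of $P$ have modulus greater than $1$. Write $-\theta=\sum_{i<n}q_i\lambda^i$ with $q_i\in\Q$. With $S$ denoting the shift $(Su)_k=u_{k+1}$, consider the programme
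\[
u_0=1,\qquad P(S)u=0,\qquad v_k=\sum_{i<n}q_iu_{k+i},
\]
with output $v$. Taking $u_k=\lambda^k$ gives (S2), with $v_0=-\theta$.

For (S1), observe that if $y$ is a bounded complex sequence and $(S-\lambda_i)y=f$ with $i\ge2$, then $y_k=-\sum_{l\ge0}\lambda_i^{-l-1}f_{k+l}$. So $f_k=O((k+1)\eps)$ implies $y_k=O((k+1)\eps)$. Given a bounded approximate solution, we can therefore remove the factors $S-\lambda_i$ from $P(S)$ one at a time, and obtain $u_{k+1}-\lambda u_k=O((k+1)\eps)$. Hence $u_i=\lambda^i+O(\eps)$ for $i<n$, and $v_0=-\theta+O(\eps)$. The stable value is thus $-\theta$, and Corollary~\ref{Cor:Transfer} applies.
\end{proof}

That programme used only equations. Inequalities take us beyond the algebraic numbers.

\begin{theorem}\label{Thm:Trans}
Let $\xi=\sum_{j\ge0}3^j10^{-3^j}=0.103000009\ldots$. There is an undirected graph $G$ such that $\gn(G)+\xi$ is an integer. The guessing number of this graph is transcendental.
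\end{theorem}

\begin{proof}
Consider sequences with $a_0=0$, $b_0=c_0=1$ and
\begin{equation}\label{Eq:Ball}
\begin{gathered}
a_{k+1}=a_k+b_k-5y_k,\qquad b_{k+1}=b_k+3c_k-4y_k,\qquad c_{k+1}=c_k,\\
y_k\ge0,\qquad y_k\ge a_k.
\end{gathered}
\end{equation}
Let $a^*,b^*,c^*,y^*$ be the solution in which $y^*_k=\max(0,a^*_k)$ for all $k$. We claim that $y^*_k=k$ if $k$ is a power of $3$, and $y^*_k=0$ otherwise. We have $y^*_0=0$, and $(a^*_t,b^*_t)=(t,t+3)$ for $t=1$. If this last equality holds for some $t\ge1$, then $y^*_t=t$, and induction on $k$ gives
\[
a^*_k=\tfrac32(k-t)(k+1-3t),\qquad b^*_k=3k+3-6t\qquad(t<k\le3t).
\]
So $y^*_k=0$ for $t<k<3t$, and $(a^*_{3t},b^*_{3t})=(3t,3t+3)$. This proves the claim.

The unknowns of our programme are the four sequences $2^{-k}a_k$, $2^{-k}b_k$, $2^{-k}c_k$, $2^{-k}y_k$ and an output $v$. After division by $2^k$, the conditions \eqref{Eq:Ball} have constant rational coefficients in these unknowns. We add the equation
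\[
v_k=2^{-k}y_k+\tfrac15v_{k+1}.
\]
The starred sequences grow polynomially. Together with $v_k=2^{-k}\sum_{l\ge0}10^{-l}y^*_{k+l}$ they give (S2), with $\nu=3/4$ and $v_0=\xi$.

For (S1), take a bounded approximate solution. Then $|y_k|$ is at most a constant times $2^k$, so the series below converge. Iterating the equation for $v$ gives $v_0=\sum_k10^{-k}y_k+O(\eps)$. Put $\eta_k=y_k-y^*_k$, with positive and negative parts $\eta_k^+$ and $\eta_k^-$. The conditions \eqref{Eq:Ball} hold to within $(k+1)2^k\eps$, and solving the three linear recurrences gives
\[
a_k=a^*_k-\sum_{i<k}\bigl(4(k-i)+1\bigr)\eta_i+O(3^k\eps).
\]
Since $y_k\ge\max(0,a_k)-O(3^k\eps)$, it follows that
\[
\eta_k^-\le\sum_{i<k}\bigl(4(k-i)+1\bigr)\eta_i^++O(3^k\eps).
\]
Multiply by $10^{-k}$ and sum over $k$. As $\sum_{l\ge1}(4l+1)10^{-l}=49/81<1$, we obtain
\[
\sum_k10^{-k}\eta_k^-\le\sum_k10^{-k}\eta_k^++O(\eps).
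\]
Hence $v_0\ge\xi-O(\eps)$. The stable value is $\xi$, and Corollary~\ref{Cor:Transfer} gives the graph.

The $j$th partial sum of the series for $\xi$ has the form $p/q$ with $q=10^{3^j}$, and for large $j$
\[
0<\xi-p/q<2\cdot3^{j+1}q^{-3}<q^{-5/2}.
\]
This is impossible for rational $\xi$, since a non-zero difference would then be at least a constant times $1/q$. By Roth's theorem \cite{Roth}, an algebraic irrational has only finitely many rational approximations $p/q$ with error less than $q^{-5/2}$. So $\xi$ is transcendental.
\end{proof}

The two theorems limit both the strategies and the upper bounds that can be used to determine guessing numbers.

\begin{corollary}\label{Cor:Last}
\begin{itemize}
\item[\rm(a)] There is an undirected graph $G$ with $\gn(G,s)<\gn(G)$ for every $s\ge2$.
\item[\rm(b)] There is an undirected graph whose guessing number is not the optimum of any finite linear programme with real algebraic coefficients. In particular, no finite set of linear information inequalities with such coefficients gives a sharp bound for it.
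\item[\rm(c)] Up to an integer, every real algebraic number is the broadcast rate of an index coding problem with undirected side information, and so is $\xi$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Take $G$ with $\gn(G)-\sqrt2\in\Z$. The Gelfond--Schneider theorem \cite{Baker} says that $x^y$ is transcendental when $x\ne0,1$ is algebraic and $y$ is an algebraic irrational. So $s^{\gn(G)}$ is transcendental, whereas $s^{\gn(G,s)}$ is an integer.

(b) A finite optimum of such a programme lies in the field generated by its coefficients. Take the graph of Theorem~\ref{Thm:Trans}.

(c) The broadcast rate is $|V(G)|-\gn(G)$ \cite[equation (8)]{MMV}.
\end{proof}

\begin{remark}
For networks, an analogue of Corollary~\ref{Cor:Last}(a) was proved by Dougherty, Freiling and Zeger \cite{DFZ}, by combining two networks which need fields of different characteristics. The reason here is different. Our lower bounds all come from Lemma~\ref{Lem:Lower}, so the guessing numbers above are limits of the values of vector linear strategies, each over a single finite field. These strategies approach the limit by using longer and longer Jordan blocks.
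\end{remark}

\begin{problem}
Which real numbers are, up to an integer, guessing numbers of undirected graphs? Is $\pi$ one of them?
\end{problem}

\end{document}
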